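# Average Dwell Time Is Needed in Only Boundedly Many Subsystems of an Irreducible Finite-Range Switched T-S Network

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies networks of $n$ switched Takagi-Sugeno subsystems under decentralized feedback, each switching independently with average dwell time $\tau$. Membership values are treated as free signals, and switched linear networks are a special case. The subsystems occupy distinct lattice sites, have bounded coefficients and interact over a bounded range. The closed loop is assumed irreducible. We prove that a decay rate valid for every chatter bound is preserved, up to any fixed loss, when all but $O(\tau)$ subsystems switch arbitrarily. The bound does not depend on $n$. For translation-invariant networks with $n/\tau$ large, no exception is needed and a common Lyapunov norm exists. If such networks also meet an explicit local algebraic condition, signals with a size-independent chatter bound and an average dwell time proportional to $n$ come arbitrarily close to the growth rate of arbitrary switching. Examples show that the order $\tau$ is optimal and that the first result fails on expander graphs.**

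## I. INTRODUCTION

Power, water and traffic networks consist of many local units that change their operating modes without a common clock. Jabri, Belkhiat, Guelton and Manamanni [1] model such plants as interconnected switched Takagi-Sugeno (T-S) systems. They design decentralized controllers from a mode-dependent Lyapunov function, which may jump by a factor $\mu$ when a subsystem switches. Factors above one make a design less conservative, but they must be paid for by limiting the switching. The standard limit is an average dwell time (ADT) [2]. This raises the question of how much mode-dependent Lyapunov functions and local dwell times can gain in a large network.

For one switching signal, converse Lyapunov theorems are known under dwell time [3]. Under ADT, Della Rossa and Tanwani [4] show that multiple Lyapunov functions are equivalent to a trajectory bound that depends on the number of switches. For interconnections, small-gain theorems [5], [6] give sufficient conditions. They can yield a size-independent ADT, provided that the coupling is weak relative to a prescribed chatter bound. Loss of stability with network size is known for time-invariant consensus laws, where expander graphs are an exception [7]. To our knowledge, no earlier work shows which local dwell-time constraints a large network needs.

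The primary contribution of this paper is that almost all of these constraints can be dropped. Consider an irreducible lattice network with bounded, finite-range coupling and free membership signals. If it decays at some rate under ADT $\tau$ for every chatter bound, it decays at nearly that rate when only $O(\tau)$ subsystems keep their constraint (Theorem 1). The coupling may be strong and the subsystems may all differ. For translation-invariant networks satisfying a local algebraic condition, one sufficiently large chatter bound, independent of $n$, already has this effect (Theorem 2). For such networks, a controller that keeps a fixed decay rate under ADT $o(n)$ at that chatter bound is, for large $n$, also a controller for arbitrary switching.

The main difficulty is that growth rates are not continuous in the coefficients uniformly in the dimension. Hence a small error made in localizing a switching signal cannot simply be neglected. We use complex interpolation of Lyapunov norms and an exact inclusion-exclusion formula instead.

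Section II gives the model and three lemmas. Section III states and proves the theorems. Section IV contains three examples, and Section V concludes.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Consider the undisturbed plant and the decentralized non-PDC static output feedback of [1]; for $i=1,\dots,n$:

$$\dot x_i=A_ix_i+B_iu_i+\sum_{\alpha\ne i}F_{i\alpha}x_\alpha,\qquad y_i=C_ix_i,\qquad u_i=K_iX_i^{-1}y_i. \tag{1}$$

Each matrix in (1) is a convex combination of the rule matrices of the active mode $\sigma_i(t)\in\{1,\dots,m_i\}$, weighted by the membership vector $h_i(t)$, and $X_i>0$. A pair $(\sigma_i,h_i)$ is called a *local model*, and $\sigma=(\sigma_1,\dots,\sigma_n)$ a *configuration*. The closed loop is

$$\dot x_i=\sum_{\alpha=1}^nA_{i\alpha}(\sigma_i,h_i)\,x_\alpha,\qquad\text{in short}\quad \dot x=A(\sigma,h)x. \tag{2}$$

Only the form (2), with blocks continuous in $h_i$, is used below. Local linear dynamic controllers are therefore covered too.

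A *signal* consists of a right-continuous $\sigma(\cdot)$ with finitely many switches on bounded intervals, together with a measurable $h(\cdot)$. A *word* is a signal restricted to an interval $[0,T]$, $T>0$.

**Notations**: $|\cdot|$ and $\|\cdot\|$ are the Euclidean and spectral norms, and $\mathrm i$ is the imaginary unit. The transition matrix on $[0,T]$ is $\Phi(T)$. The number of switches of $\sigma_i$ in $(s,t]$ is $N_i(s,t)$, and $N=(N_1,\dots,N_n)$. The number $a>0$ bounds every $\|A(\sigma,h)\|$, so that $e^{-aT}\le\|\Phi(T)\|\le e^{aT}$. It can be taken independent of $n$ when the blocks and the numbers of neighbours are bounded.

**Definition 1**: For $\tau>0$ and a chatter bound $N_0$, consider the signals such that

$$N_i(s,t)\le N_0+(t-s)/\tau\qquad\text{for all } t\ge s\ge0 \tag{3}$$

for every $i$. Their growth rates are

$$\Lambda(\tau,N_0)=\lim_{T\to\infty}\frac1T\ln\sup\|\Phi(T)\|,\qquad \Lambda(\tau)=\sup_{N_0}\Lambda(\tau,N_0).$$

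We write $\Lambda_S(\tau)$ when (3) is imposed only for $i\in S$, and $\Lambda_{\rm arb}$ when it is not imposed at all.

By submultiplicativity, the limit exists and equals the infimum over $T$. The inequality $\Lambda(\tau)<0$ expresses the usual ADT stability of [2]: the overshoot may depend on $N_0$, but the decay rate does not.

*Remark*: As in most LMI designs, $h$ is a free signal. Upper bounds on growth therefore hold for the nonlinear T-S system with any membership functions, whereas lower bounds concern its polytopic model. With one rule per mode there is no difference.

**Definition 2**: The network (2) is:

- *irreducible* if the matrices $A(\sigma,h)$ have no nontrivial common real invariant subspace;
- *of type* $(d,r)$, for integers $d,r\ge1$, if its subsystems occupy distinct sites of a torus $\mathbb Z_L^d$ and $A_{i\alpha}=0$ whenever the sup-distance between $i$ and $\alpha$ exceeds $r$;
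- *homogeneous* if, in addition, $L>2r$, all $n=L^d$ sites are occupied, and the function $A_{i\alpha}(\cdot,\cdot)$ depends only on $\alpha-i$.

Any finite subset of $\mathbb Z^d$ fits in a large torus, so type $(d,r)$ allows irregular shapes and boundaries.

**Problem 1**: Given a network with $\Lambda(\tau)<0$, determine how many subsystems must obey (3) for the decay rate to be essentially preserved.

**Definition 3**: For $\lambda\in\mathbb R$ and $c\in[0,\infty)^n$, a *$(\lambda,c)$-certificate* is a family of norms $V_\sigma$ on the whole state space such that:

- $V_\sigma(x(t))\le e^{\lambda t}V_\sigma(x(0))$ along all solutions with constant configuration $\sigma$;
- $V_{\sigma'}\le e^{c_i}V_\sigma$ whenever $\sigma$ and $\sigma'$ differ only in entry $i$.

Thus $e^{c_i}$ is the jump factor of subsystem $i$. A certificate gives, for some $C$ and all words,

$$\|\Phi(T)\|\le C\,e^{\lambda T+c\cdot N(0,T)}. \tag{4}$$

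Let $\lambda(c)\in[-a,a]$ be the infimum of the $\lambda$ for which a bound (4) holds. Taking geometric means of such bounds shows that $\lambda(\cdot)$ is convex.

Three lemmas will be used. The first is the standard converse construction; see [4] for $n=1$.

*Lemma 1*: A $(\lambda,c)$-certificate exists for every $\lambda>\lambda(c)$.

**Proof**: Let $V_\sigma(x)$ be the supremum, over all signals and all $T\ge0$, of

$$\exp\Big(-\lambda T-c\cdot N(0,T)-\sum_{i:\,\sigma_i(0)\ne\sigma_i}c_i\Big)\,|\Phi(T)x|.$$

It is finite by (4) and at least $|x|$, so it is a norm. Prefixing a word of constant configuration $\sigma$ gives the first property. The second is immediate. ∎

The next lemma uses a gluing and duality argument familiar from the multifractal analysis of matrix products [8].

*Lemma 2*: For an irreducible network and $\tau>0$,

$$\Lambda(\tau)=\inf_{c\ge0}\Big\{\lambda(c)+\frac1\tau\sum_{i=1}^nc_i\Big\}. \tag{5}$$

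**Proof**: The inequality $\le$ follows from (3) and (4).

For $x\ne0$, the span of the vectors $\Phi x$ over all words is invariant under every $e^{tA(\sigma,h)}$, so it is the whole space. Thus, for nonzero square matrices $M,M'$, some word has $M'\Phi M\ne0$. By compactness there are $\delta\in(0,1]$ and finitely many *connecting words* such that, for all $M,M'$, one of them satisfies

$$\|M'\Phi M\|\ge\delta\|M'\|\|M\|. \tag{6}$$

Suppose they last at most $T_*$ and have at most $N_*$ switches. Put $b=N_*+2+aT_*-\ln\delta$. To each word associate the point

$$T^{-1}\big(N(0,T)+b\mathbf 1,\ \ln\|\Phi(T)\|-b\big)\in\mathbb R^n\times\mathbb R.$$

Let $\Omega$ be the convex hull of these points plus the cone $[0,\infty)^n\times(-\infty,0]$.

We claim that $\Lambda(\tau)\ge g$ if $(\mathbf 1/\tau,g)$ is interior to $\Omega$. In that case some finite convex combination of the points has its first $n$ coordinates below $1/\tau$ and its last above $g$. Approximate the ratios of weights to durations by rationals and clear denominators. This gives a list of words, with repetitions and total duration $\bar T$, such that

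$$\sum_k\big(N^{(k)}_i+b\big)\le \bar T/\tau\ \text{ for all } i,\qquad \sum_k\big(\ln\|\Phi^{(k)}\|-b\big)\ge g\bar T.$$

In particular $g\le a$. Repeat the list forever, inserting before each word a connecting word chosen by (6). Each round lasts at least $\bar T$ and contains at most $\bar T/\tau$ switches of each subsystem. Hence (3) holds with $N_0=2\bar T/\tau$. Since $b+\ln\delta\ge aT_*$, a round of duration $t$ multiplies the norm of the transition matrix by at least $e^{gt}$. This proves the claim.

Now take $g>\Lambda(\tau)$. By the claim and convex separation, there is $(c,\beta)\ne0$ with

$$\beta g'-c\cdot\nu\le\beta g-c\cdot\mathbf 1/\tau\qquad\text{for all }(\nu,g')\in\Omega.$$

The cone forces $c\ge0$ and $\beta\ge0$. Long words without switches have $\nu\to0$, which excludes $\beta=0$. Normalizing $\beta=1$ gives (4) with $\lambda=g-\sum_ic_i/\tau$. Letting $g\downarrow\Lambda(\tau)$ proves (5). ∎

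**Condition (H)**: Each subsystem has two local models $o,o'$ with the same interconnection blocks. Their diagonal blocks have an invertible difference and generate the full local matrix algebra.

Let $A^o$ be the network matrix with all subsystems in $o$, and $A^i$ the one in which only subsystem $i$ is in $o'$. A *matrix unit* has one entry equal to $1$ and all others zero.

*Lemma 3*: Assume (H), and let $\alpha=i$ or $A^o_{\alpha i}\ne0$. Every matrix unit in block $(\alpha,i)$ is a linear combination of products of $A^o,A^i,A^\alpha$. The expression depends only on the two subsystems concerned.

**Proof**: The matrix $A^i-A^o$ vanishes outside block $(i,i)$ and is invertible there. By the Cayley-Hamilton theorem, the projection $P_i$ onto subsystem $i$ is a polynomial in it without constant term. The matrices $P_i$, $P_iA^oP_i$ and $P_iA^iP_i$ generate all of block $(i,i)$, and likewise for $\alpha$. Multiplying $P_\alpha A^oP_i\ne0$ on both sides by such matrices gives every matrix unit of block $(\alpha,i)$. ∎

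*Remark*: Irreducibility is generic. Fix the controller gains and a strongly connected interconnection graph, with at least two modes per subsystem. The vertex matrices fail to generate the full matrix algebra only on an algebraic set of plant coefficients. By Lemma 3 this set is proper, so it has measure zero.

## III. REDUCTION OF AVERAGE DWELL TIME TO ARBITRARY SWITCHING

The first theorem answers Problem 1. It does not require (H).

***Theorem 1***: There is a constant $C(d,r)$ with the following property. For every irreducible network of type $(d,r)$, every $\tau>0$ and every $0<\varepsilon\le a$, there is a set $S$ of subsystems such that

$$|S|\le C(d,r)\,(a/\varepsilon)^{d+6}\,a\tau \tag{7}$$

and

$$\Lambda(\tau)\le\Lambda_S(\tau)\le\Lambda(\tau)+\varepsilon. \tag{8}$$

The upper bound in (8) is given by a certificate whose norms depend only on the modes of the subsystems in $S$.

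If the network is also homogeneous and $n$ exceeds the right side of (7), one can take $S=\emptyset$. Then $\Lambda_{\rm arb}\le\Lambda(\tau)+\varepsilon$, and the certificate is a single norm.

**Proof**: Rescale time so that $a=1$. By Lemmas 1 and 2 there is a $(\lambda,c)$-certificate $V_\sigma$ with

$$\lambda+\frac1\tau\sum_ic_i\le\Lambda(\tau)+\varepsilon/5. \tag{9}$$

In the homogeneous case $\lambda(\cdot)$ is convex and translation invariant, so by averaging we may take all $c_i$ equal. Necessarily $\lambda\ge-1$. We may assume $\lambda\le1$, because the Euclidean norm is a $(1,0)$-certificate. Hence $\sum_ic_i\le3\tau$. For a number $\eta\in(0,1]$ to be fixed in Part 4, put

$$S=\{i:\ c_i>\eta\},\qquad\text{so that}\quad |S|\le3\tau/\eta. \tag{10}$$

We show in four parts that all the other $c_i$ can be replaced by zero.

***Part 1*** *(Norms in which the system matrices are bounded)*: We use complex interpolation [9], [10]. Fix $\theta\in(0,1)$. Extend $V_\sigma$ to complex vectors by $\max_\psi V_\sigma(\operatorname{Re}(e^{\mathrm i\psi}x))$, which preserves Definition 3. Define

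$$W_\sigma(x)=\inf_f\ \max\Big\{\sup_{s\in\mathbb R}V_\sigma(f(\mathrm is)),\ \sup_{s\in\mathbb R}|f(1+\mathrm is)|\Big\}.$$

Here $f$ is bounded and continuous on the strip $0\le\operatorname{Re}\zeta\le1$, is holomorphic inside, and satisfies $f(\theta)=x$. The maximum principle shows that $W_\sigma$ is a norm. Denote its operator norm by $\|\cdot\|_\sigma$.

Let $M(\zeta)$ be a matrix function with the same regularity. Suppose that $V_{\sigma'}(M(\mathrm is)x)\le M_0V_\sigma(x)$ and $\|M(1+\mathrm is)\|\le M_1$ for all $s$ and $x$. The test function $M_0^{\zeta-1}M_1^{-\zeta}M(\zeta)f(\zeta)$ gives

$$W_{\sigma'}(M(\theta)x)\le M_0^{1-\theta}M_1^\theta\,W_\sigma(x). \tag{11}$$

Applied to transition matrices and to the identity, (11) shows that $W_\sigma$ is a $(\lambda',c)$-certificate, where

$$\lambda'=(1-\theta)\lambda+\theta\le\lambda+2\theta,\qquad |\lambda'|\le1.$$

For real $\psi$, let

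$$\phi_\psi(\zeta)=1-\cosh(\zeta+\mathrm i\psi). \tag{12}$$

This function takes values in $[0,2]$ on the imaginary axis and has modulus at most $3$ on the strip. As $\psi$ varies, $\phi_\psi(\theta)$ traces an ellipse around $0$. Since $|\phi_\psi(\theta)|=\cosh\theta-\cos\psi$, the ellipse encloses the disc $|z|\le\theta^2/2$.

Apply (11) to $M(\zeta)=e^{\phi_\psi(\zeta)A}$, with $A=A(\sigma,h)$, $M_0=e^2$ and $M_1=e^3$. We get $\|e^{zA}\|_\sigma\le e^3$ on the ellipse, hence on the disc. Cauchy's estimate at $z=0$ yields

$$\|A(\sigma,h)\|_\sigma\le D:=41/\theta^2. \tag{13}$$

This bound does not depend on the dimension or on the conditioning of $V_\sigma$.

***Part 2*** *(Changing modes without changing the norm)*: Let $\sigma'$ differ from $\sigma$ at $y$ subsystems, all outside $S$, and put $\delta=\eta y$. We claim that, along solutions in configuration $\sigma'$, the norm $W_\sigma$ grows at rate at most

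$$\lambda'+\omega(\delta),\qquad \omega(\delta)=40D(\sqrt\delta+\delta). \tag{14}$$

It suffices to bound by (14) the logarithmic norm

$$\mathrm m(A')=\inf_{s>0}\frac{\|I+sA'\|_\sigma-1}{s}$$

of each $A'=A(\sigma',h)$. The case $\delta=0$ is clear.

Let $0<\delta\le1$. Put $B=A'-\lambda'I$ and $s=\sqrt\delta/(2D)$. Then $\|e^{sB}\|_{\sigma'}\le1$, and $\|sB\|_{\sigma'}\le\sqrt\delta$ by (13). Therefore

$$\|I+sB\|_{\sigma'}\le1+\big(e^{\sqrt\delta}-1-\sqrt\delta\big)\le1+\delta.$$

The norms $W_\sigma$ and $W_{\sigma'}$ agree within a factor $e^\delta$. Thus $\|I+sB\|_\sigma\le e^{3\delta}\le1+20\delta$, which gives $\mathrm m(A')\le\lambda'+40D\sqrt\delta$.

Let $\delta>1$. Split the $y$ subsystems into $k\le2\delta+1\le3\delta$ groups of size at most $1/\eta$. Choose a matrix $A$ of configuration $\sigma$ whose block rows agree with those of $A'$ outside these subsystems. Obtain $A^{(j)}$ from $A$ by using the rows of $A'$ in group $j$. By (2), each $A^{(j)}$ is a network matrix, and

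$$A'=\sum_{j=1}^kA^{(j)}-(k-1)A.$$

By (13), $\|A^{(j)}\|_\sigma\le e^2D$. Hence $\mathrm m(A')\le3\delta(e^2+1)D\le\lambda'+27D\delta$. This proves the claim.

***Part 3*** *(Localization of a signal)*: Fix integers $\ell,q\ge1$ and let $T=q\ell$. Cut $[0,T)$ into $q$ windows of length $\ell$. Cut each coordinate circle $\mathbb Z_L$ into arcs of between $r\ell$ and $2r\ell$ sites, or leave it whole if $L<r\ell$.

A *box* is a product of arcs, and a *cell* is a box times a window. Two cells are *adjacent* if their windows, and their arcs in each coordinate, are equal or consecutive. Each cell is adjacent to at most $3^{d+1}$ cells, itself included.

Fix any signal. For a set $Y$ of cells, define a modified signal as follows. A subsystem in $S$ is unchanged. A subsystem $i\notin S$ follows its original local model when $(i,t)$ lies in a cell of $Y$, and a fixed local model of mode $1$ otherwise. Let $\Phi^Y$ be the resulting transition matrix on $[0,T]$. We claim that

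$$\|\Phi(T)\|\le3L^dq\,e^{C_dq}\max_{|Y|\le p}\|\Phi^Y\|, \tag{15}$$

where $p=3^{d+2}q$ and $C_d=2\cdot3^{d+2}\ln(2\cdot3^{d+1})$. The argument follows the pattern of cluster expansions in statistical mechanics.

Let $\Psi^Y$ be the Peano-Baker series of $\Phi^Y$ truncated after order $8T$. Then

$$\|\Phi^Y-\Psi^Y\|\le\sum_{k>8T}\frac{T^k}{k!}\le e^{(e-8)T}\le e^{-5T}. \tag{16}$$

The blocks of $\Psi^Y$ are sums of integrals of products

$$A^Y_{i_ki_{k-1}}(t_k)\cdots A^Y_{i_1i_0}(t_1),\qquad 0<t_1<\dots<t_k<T,\quad k\le8T, \tag{17}$$

in which consecutive sites are at distance at most $r$. Associate with (17) the path that starts at $i_0$ and jumps to $i_j$ at time $t_j$. Factor $j$ depends only on the local model of subsystem $i_j$ at time $t_j$. So (17) depends on $Y$ only through the cells visited by the path.

These cells form a connected set. Cut the path at the ends of the windows and at every $\ell$-th jump. This gives at most $9q$ pieces. Each piece stays in one window and within distance $r\ell$ of its starting site, so it meets at most $3^d$ cells. The path therefore visits at most $p$ cells.

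Let $\mathcal Z$ be the family of all subsets of connected sets of at most $p$ cells. Each product (17) is a multilinear polynomial in the indicators $\mathbf 1_{\{\text{cell}\,\in Y\}}$ of its cells. Hence there are matrices $\Gamma_Z$, independent of $Y$, with

$$\Psi^Y=\sum_{Z\in\mathcal Z,\ Z\subset Y}\Gamma_Z,\qquad \Gamma_Z=\sum_{Y\subset Z}(-1)^{|Z\setminus Y|}\Psi^Y. \tag{18}$$

The second identity is the Möbius inversion of the first.

A connected set of at most $p$ cells is the range of a walk of $2p$ steps, and there are at most $L^dq$ starting cells. Thus

$$2^p|\mathcal Z|\le L^dq\,(2\cdot3^{d+1})^{2p}=L^dq\,e^{C_dq}.$$

Take $Y$ to be the set of all cells in the first identity of (18), and bound each $\Gamma_Z$ by the second. Together with (16) and $\|\Phi^Y\|\ge e^{-T}$, this gives (15).

***Part 4*** *(Conclusion)*: Let $|Y|\le p$. Let $\bar\sigma(t)$ equal $\sigma(t)$ on $S$ and $1$ elsewhere. The modified configuration differs from $\bar\sigma(t)$ at $y(t)$ subsystems, all outside $S$. The time average of $y(t)$ is at most

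$$\bar y=(2r\ell)^d\,p/q=3^{d+2}(2r\ell)^d.$$

Follow $W_{\bar\sigma(t)}(x(t))$ along the modified signal. It jumps only when some $i\in S$ switches, by a factor at most $e^{c_i}$. Between jumps, (14) applies. Since $\omega$ is increasing and concave, Jensen's inequality gives

$$\|\Phi^Y\|\le C\exp\Big(\big(\lambda'+\omega(\eta\bar y)\big)T+\sum_{i\in S}c_iN_i(0,T)\Big), \tag{19}$$

with $C$ independent of the signal, of $Y$ and of $T$. Now choose

$$\theta=\frac\varepsilon{10},\qquad \ell=\Big\lceil\frac{5C_d}\varepsilon\Big\rceil,\qquad \eta=\frac1{\bar y}\Big(\frac\varepsilon{400D}\Big)^2.$$

Each of $\lambda'-\lambda$, $C_d/\ell$ and $\omega(\eta\bar y)$ is then at most $\varepsilon/5$. Also $3/\eta\le C(d,r)\varepsilon^{-(d+6)}$, so (10) gives (7).

Let $c^S$ equal $c$ on $S$ and $0$ elsewhere. The factor $3L^dq$ in (15) grows only linearly in $T$, and times that are not multiples of $\ell$ cost a constant factor. Hence (15) and (19) give

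$$\lambda(c^S)\le\lambda+3\varepsilon/5.$$

By Lemma 1 there is a $(\lambda+4\varepsilon/5,\,c^S)$-certificate. Its jump factors outside $S$ equal $1$, so its norms do not depend on those modes. With (9), it gives the upper bound in (8). The lower bound holds by definition.

Finally, if all $c_i$ are equal, $S$ is either empty or the whole network. The second case contradicts (7) when $n$ exceeds its right side. ∎

Theorem 1 concerns a rate valid for all chatter bounds, and the chatter bounds used in Lemma 2 could grow with $n$. The next theorem avoids this for homogeneous networks. Let $e_1,\dots,e_d$ be the unit vectors of the lattice.

***Theorem 2***: Fix a subsystem model of range $r$ satisfying (H), with $A^o_{i+e_j,i}\ne0$ for $j=1,\dots,d$. For every $\varepsilon>0$ there are $N_0$ and $\kappa>0$ such that, for all $L>2r$, the homogeneous network of $n=L^d$ copies satisfies

$$\Lambda_{\rm arb}-\varepsilon\le\Lambda(\kappa n,N_0)\le\Lambda_{\rm arb}. \tag{20}$$

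**Proof**: The upper bound is clear. One value of $a$ serves for all $L$, so we may take $a=1$ and $\varepsilon\le1$. Put $\theta=\varepsilon/4$ and $D=41/\theta^2$.

By Lemma 3 there are $p$ and $\Gamma\ge1$, independent of $L$, with the following property. For $e\in\{0,e_1,\dots,e_d\}$, every matrix unit in block $(i+e,i)$ is a linear combination of products of at most $p$ factors from $A^o,A^i,A^{i+e}$, with sum of absolute coefficients at most $\Gamma$.

We construct a local amplifying word and move it around the torus.

***Part 1*** *(A local amplifying word)*: Let $T$ be a large integer and $R=8rT$. Let $b$ be $(2R+1)^d$ times the dimension of a subsystem. By submultiplicativity, some word has $\|\Phi(T)\|\ge\frac12e^{\Lambda_{\rm arb}T}$. Its truncated series $\Psi$, as in (16), has at most $b$ nonzero entries in each row and column. So there are scalar coordinates $u,v$ with

$$|\Psi_{vu}|\ge\big(\tfrac12e^{\Lambda_{\rm arb}T}-e^{-5T}\big)/b.$$

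Put all subsystems farther than $R$ from the site of $u$ in the model $o$. This leaves $\Psi_{vu}$ unchanged.

Next cut $[0,T]$ into $k$ equal intervals. Within each, reorder the pieces of the signal so that equal configurations are contiguous. The Peano-Baker terms of orders $0$ and $1$ on each interval are unchanged. By telescoping, $\Phi(T)$ changes by at most $T^2e^T/k$.

Take $T$ large and then $k$ large. Since $\Lambda_{\rm arb}\ge-1$ and $b$ is polynomial in $T$, both choices can be made independently of $L$. We obtain a word whose matrix $M$ satisfies

$$|M_{vu}|\ge\frac{e^{\Lambda_{\rm arb}T}}{4b},\qquad\text{with}\quad \frac{\varepsilon T}2\ge2p+\ln(4b\Gamma D^p). \tag{21}$$

It has at most $J=k\,m_1^{(2R+1)^d}$ switching times, a number independent of $L$.

***Part 2*** *(A tour of the torus)*: Let $s$ be the displacement from the site of $u$ to the site of $v$. Consider the directed multigraph on $\mathbb Z_L^d$ with arcs $i\to i+s+e$, where $e\in\{0,e_1,\dots,e_d\}$. These steps generate the finite group, so the graph is strongly connected. All in-degrees and out-degrees equal $d+1$, so it has an Eulerian circuit. Let $i_1,i_2,\dots$ follow this circuit periodically.

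Translate $M,u,v$ to $M_j,u_j,v_j$ so that $u_j$ lies at site $i_j$. Let $E_j$ be the matrix unit sending coordinate $v_j$ to $u_{j+1}$. It lies in a block of the form $(i+e,i)$. For every $q$,

$$\|E_qM_q\cdots E_1M_1\|\ge|M_{vu}|^q.$$

Expand each $E_j$ into products of network matrices. One of the resulting products $\Pi$ satisfies

$$\|\Pi\|\ge(|M_{vu}|/\Gamma)^q. \tag{22}$$

It consists of $M_1,\dots,M_q$ and $m\le pq$ inserted network matrices $B_1,\dots,B_m$.

***Part 3*** *(Replacing the inserted matrices by flows)*: Replace each $B_l$ in $\Pi$ by $e^{z_lB_l}$. This defines an entire function $F(z_1,\dots,z_m)$ with $\partial_1\cdots\partial_mF(0)=\Pi$. Let $Q$ be the maximum of $\|F\|$ on $[0,2]^m$, so that $Q\ge e^{-qT}$.

Apply the three-lines theorem to $F(\phi_{\psi_1}(\zeta),\dots,\phi_{\psi_m}(\zeta))$, with $\phi_\psi$ from (12). It gives $\|F\|\le Q^{1-\theta}e^{\theta(qT+3m)}$ on the product of the ellipses. By the maximum principle in each variable, the same bound holds on the polydisc of radius $\theta^2/2$. Cauchy's estimate now gives

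$$\|\Pi\|\le D^{pq}e^{2\theta qT}Q. \tag{23}$$

At a maximizing point of $[0,2]^m$, $F$ is the transition matrix of a word of duration $T_q\in[qT,\,q(T+2p)]$. By (21)-(23),

$$\ln Q\ge q\big[(\Lambda_{\rm arb}-\varepsilon)T+2p\big]\ge(\Lambda_{\rm arb}-\varepsilon)T_q. \tag{24}$$

***Part 4*** *(Counting switches)*: One circuit lasts at least $(d+1)nT$. During it, a given subsystem leaves the model $o$ in at most $(d+1)(2R+1)^d$ of the words $M_j$, and in at most $2(d+1)$ of the inserted groups. Its number of switches per circuit is therefore at most

$$J'=(d+1)\big[(2R+1)^d(J+2)+2(p+1)\big].$$

An interval of length $t$ meets at most $2+t/((d+1)nT)$ circuits. So the word, continued without further switches, satisfies (3) with $N_0=2J'$ and $\tau=\kappa n$, where $\kappa=(d+1)T/J'$. These constants do not depend on $L$ or $q$. Letting $q\to\infty$ in (24) proves (20). ∎

***Corollary***: In the setting of Theorem 2, suppose that all signals without switches satisfy $\|\Phi(t)\|\le\mu e^{-\gamma t}$, with $\mu$ and $\gamma>0$ independent of $L$. For each $\beta>0$ there are $N_0$ and $\kappa>0$ such that, for every $L>2r$ with $\Lambda_{\rm arb}\ge\beta$ and every $N_0'\ge N_0$,

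$$\kappa n\le\inf\{\tau:\ \Lambda(\tau,N_0')<0\}\le\frac{\ln\mu}\gamma\,n.$$

**Proof**: The lower bound is Theorem 2 with $\varepsilon=\beta/2$. The upper bound follows from $\|\Phi(T)\|\le\mu^{1+\sum_iN_i(0,T)}e^{-\gamma T}$. ∎

## IV. NUMERICAL EXAMPLES

The examples have one rule per mode, and all values are derived analytically.

**Example 1** *(Sharpness of the order $\tau$)*: Consider the ring $\dot x_i=G_{\sigma_i}x_i+\rho x_{i-1}$, with $n\ge3$ and

$$G_1=\begin{bmatrix}-0.5&1\\-4&-0.5\end{bmatrix},\qquad G_2=\begin{bmatrix}-0.5&4\\-1&-0.5\end{bmatrix}.$$

For $\rho>0$ it satisfies the hypotheses of both theorems. Put $P_1=\operatorname{diag}(4,1)$ and $P_2=\operatorname{diag}(1,4)$. Then $V_\sigma^2=\sum_ix_i^TP_{\sigma_i}x_i$ defines a certificate with $\lambda=-\frac12+2\rho$ and $c_i=\ln2$. Hence

$$\Lambda(\tau)\le-\tfrac12+2\rho+\frac{n\ln2}\tau. \tag{25}$$

Let one subsystem alternate its mode every $\pi/4$ while the others do not switch. For $\rho=0$, its monodromy matrix is

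$$e^{-\pi/4}\operatorname{diag}(-4,-1/4), \tag{26}$$

with spectral radius about $1.82$. Apply continuity of the spectral radius to this signal and to a constant one. For fixed $n$, as $\rho\to0$, we obtain uniformly in $c$ and $i$

$$\lambda(c)\ge-\tfrac12+\tfrac4\pi\max(\ln2-c_i,0)-o(1).$$

By (5) and (25), for $\tau\ge n\pi/4$,

$$\lim_{\rho\downarrow0}\Lambda(\tau)=-\tfrac12+\frac{n\ln2}\tau.$$

Thus $1000$ uncoupled subsystems are stable for $\tau>1.39$, whereas under arbitrarily weak coupling the threshold for all chatter bounds is about $1386$.

Now take $\tau=4n$ and $\rho$ small. Then $\Lambda(\tau)\le-0.3$, but any single unconstrained subsystem can destabilize the ring. With $\varepsilon=0.3$, the set $S$ must contain all $n=\tau/4$ subsystems. The linear dependence on $\tau$ in (7) is therefore optimal.

On the other hand, fix $N_0$ and $\tau>2\ln2$. Gronwall's inequality then gives stability for all $n$ once $\rho$ is small enough. So the chatter bound of Theorem 2 must depend on the subsystem model.

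**Example 2** *(Linear growth under a strict dwell time)*: Consider a ring of $n\ge3$ subsystems with three states each. In mode $j\in\{1,2\}$, with $j'=3-j$, let

$$\dot x_{i,j}=-x_{i,j}+3x_{i-1,3},\qquad \dot x_{i,j'}=-x_{i,j'},\qquad \dot x_{i,3}=-x_{i,3}+3x_{i,j'}.$$

Every configuration has matrix $-I+3U$ with $\|U\|=1$ and $U^3=0$. Without switches, $\|\Phi(t)\|\le(1+3t+4.5t^2)e^{-t}$ for all $n$.

Let subsystem $i$ switch at the positive integers $t\equiv i \pmod n$, and start from a positive state. Let $z_k=x_{i,j}(k)$, where $i$ is the subsystem that switches at time $k$ and $j$ is the mode it leaves. The system is positive, and the $U^2$ term gives $z_{k+1}\ge\frac9{2e}z_k$. Hence $\Lambda(n,1)>0.5$, although each subsystem switches only once every $n$ time units.

**Example 3** *(The lattice hypothesis cannot be dropped)*: Take a family of bounded-degree graphs whose Laplacian spectral gaps are at least $g>0$, that is, expanders [11]. With $G_1,G_2$ as above, let

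$$\dot x_i=G_{\sigma_i}x_i-k\sum_{\alpha\sim i}(x_i-x_\alpha).$$

For fixed $k>0$ these networks are irreducible by Lemma 3, and $a$ is independent of $n$. As in the analysis of strongly coupled agents [12], separate the mean from the disagreement:

$$s=\frac1n\sum_ix_i,\qquad v^2=\frac1n\sum_i|x_i-s|^2.$$

Let $f$ be the fraction of subsystems in mode $2$, and put $G(f)=(1-f)G_1+fG_2$. Since $\|G_j\|\le5$,

$$|\dot s-G(f)s|\le5v,\qquad \dot v\le5|s|-(kg-5)v. \tag{27}$$

The matrix $P(f)=\operatorname{diag}(4-3f,\,1+3f)$ satisfies $PG+G^TP=-P$. For $V^2=s^TP(f)s+v^2$ and $kg\ge631$, (27) gives, between switches,

$$\frac{d}{dt}V^2\le-s^TPs+50|s|v-2(kg-5)v^2\le-\tfrac12V^2.$$

A switch multiplies $V^2$ by at most $1+3/n$. So $V$ is a certificate with $\lambda=-1/4$ and $c_i=3/(2n)$, and $\Lambda(12)\le-1/8$ for every $n$.

Now freeze any set $S$ with $|S|\le\delta n$, where $\delta$ is a small absolute constant. Let the other subsystems alternate together every $\pi/4$. If also $kg>15+5/\delta$, then by (27) the region $v\le\delta|s|$ is invariant. In that region $s$ obeys the planar periodic system of Example 1, up to a matrix perturbation of norm at most $8\delta$.

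Each period therefore multiplies $s$ by a matrix within $O(\delta)$ of (26). For small $\delta$, such matrices preserve the cone $|s_2|\le|s_1|$ and multiply $|s_1|$ by at least $1.5$ on it. Hence $\Lambda_S(12)>0$. On these graphs a fixed dwell time works at every size, and a positive fraction of the subsystems must obey it.

## V. CONCLUSION

This study has examined what local average dwell times achieve in large switched T-S networks with free membership signals. For irreducible lattice networks with bounded, finite-range coupling, a decay rate valid for all chatter bounds is kept, up to any fixed loss, when only $O(\tau)$ subsystems are constrained. For homogeneous networks satisfying the hypotheses of Theorem 2, a fixed chatter bound and an ADT proportional to $n$ nearly reproduce arbitrary switching. Large networks of that kind should therefore be designed for arbitrary switching, unless the chatter bound is kept small relative to the coupling. Example 3 shows that long-range links can remove this obstruction.

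The constants are large and have not been optimized, and the results concern growth rates rather than overshoots or $H_\infty$ levels. The best power of $\varepsilon$ in (7), and a fixed-chatter version for heterogeneous networks, remain open.
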